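\documentclass{article}
\usepackage[left=2.5cm, right=2.5cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\oA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rn}[1]{\|#1\|_{\rho}}
\newcommand{\smax}{s_{\max}}
\newcommand{\smin}{s_{\min}}

\title{Implicit Regularization for Low-Rank Plus Sparse\\ Factorizations via Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We analyze gradient descent on the doubly overparametrized model $\oA(UU^\top)+g\circ g-h\circ h$, which was proposed in \cite{you} for recovering a matrix of unknown rank from grossly corrupted measurements. The existing theory covers only gradient flow with commuting measurement matrices, and it assumes convergence. An extension to discrete iterations under a restricted isometry assumption was left open. We prove this extension, and we also prove recovery for robust principal component analysis (PCA). In both settings gradient descent converges from a small initialization, and the error of its limit vanishes polynomially with the initialization scale. No thresholding, explicit regularization or early stopping is needed. In robust PCA with a bounded condition number and outliers of comparable size, the tolerated fraction of outliers per row has the optimal order $1/(\mu r)$, where $r$ is the rank and $\mu$ the coherence. Our conditions depend logarithmically on the dynamic range of the outliers, and we show that such a dependence is unavoidable in robust PCA. In particular, the proposed equivalence with nuclear norm plus $\ell_1$ minimization is false there, even with two outliers per row.
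\end{abstract}

\section{Introduction}

An overparametrized model can fit any data, including its gross errors. Implicit regularization therefore faces a severe test when some observations are corrupted. You, Zhu, Qu and Ma \cite{you} proposed to overparametrize the errors as well. They write the unknown matrix as $UU^\top$ and the unknown outliers as $g\circ g-h\circ h$, and run gradient descent on the square loss from a small initialization. The learning rate for $(g,h)$ is $\lambda$ times that for $U$. The method performs well in their experiments on robust PCA and image restoration, and the idea was later used to train neural networks with noisy labels \cite{sop}.

In this model every matrix $U$ is part of a global minimizer, so recovery is entirely a property of the trajectory. The central observation of \cite{you} is that the trajectory selects a minimizer of the nuclear norm plus $1/\lambda$ times the $\ell_1$ norm. It is proved there for gradient flow, assuming that the measurement matrices commute and that the relevant limits exist and fit the data. Neither Gaussian measurements nor robust PCA meet the commutativity assumption. The analysis of the discrete iteration under a restricted isometry property (RIP) is left as future work in \cite[Section~3]{you}, and the gap is pointed out again in \cite{ding}. We close it here.

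\paragraph{Related work:} Without outliers, the bias of small initialization towards low rank was observed in \cite{gunasekar} and proved under the RIP in \cite{lmz,stoger}. The corresponding bias of $g\circ g-h\circ h$ towards sparsity is studied in \cite{vask,woodworth}. Wind \cite{wind} allows adversarial perturbations of the matrix iteration, provided that they are uniformly small in time. The perturbation caused by gross outliers is not. It is also known that gradient flow on $UU^\top$ need not minimize the nuclear norm for general underdetermined measurements \cite{glrl}.

A different route to robustness replaces the square loss by the $\ell_1$ loss and uses subgradient methods with suitably chosen varying step sizes. See \cite{ding,mafattahi} for matrix sensing and \cite{cai,gong} for recent work on robust PCA. These results do not apply to the iteration of \cite{you}.

For robust PCA \cite{candes} with adversarial outliers, convex programming \cite{chen} and alternating projections \cite{netrapalli} tolerate the optimal fraction $p\asymp 1/(\mu r)$ of outliers in each row and column. Factorized gradient methods with known rank, a spectral initialization and explicit thresholding are known to tolerate
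\[
p\lesssim \min\Big\{\frac{1}{\mu r^{3/2}\kappa^{3/2}},\frac{1}{\mu r\kappa^2}\Big\}\quad\text{\cite{yi}}\qquad\text{and}\qquad p\lesssim\frac{1}{\mu r^{3/2}\kappa}\quad\text{\cite{tong}},
\]
where $\kappa$ is the condition number. As noted in \cite{yi}, the extra factor $\sqrt r$ can be avoided by running alternating projections first.

Our approach comes from the work of Karnik, Veselovska, Iwen and Krahmer \cite{karnik} on tubal tensors. In the Fourier domain a tubal factorization is block diagonal, and its slices interact only through the measurements. They analyze each slice with lemmas that treat this interaction as an arbitrary input, and then bound the inputs of all slices together. The model of \cite{you} is also a block-diagonal factorization, with one $n\times n$ slice and two $1\times1$ slices per measurement. We apply the same principle to these slices of unequal size and speed.

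\paragraph{Our contribution:} We prove three results.
\begin{itemize}
\item Under a restricted isometry property, gradient descent recovers the matrix and the outliers (Theorem~\ref{thm:sensing}). For Gaussian measurements, the tolerated fraction of adversarial outliers does not depend on the dimension.
\item In robust PCA, recovery holds for $p\lesssim 1/(K\mu r\kappa^2)$, where $K$ is the number of dyadic scales occupied by the outliers (Theorem~\ref{thm:rpca}). For bounded $K$ this removes the $r^{3/2}$ term from the condition of \cite{yi}.
\item The dependence on $K$ is a property of the algorithm. It fails on an instance of robust PCA with two outliers per row that the convex program solves exactly (Theorem~\ref{thm:negative}).
\end{itemize}
We are not aware of any earlier recovery guarantee for this method with a positive step size or with non-commuting measurements.

\paragraph{Organization:} Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} states the problem and the theorems. Section~\ref{sec:outline} explains the ideas behind the proofs, and Section~\ref{sec:conclusion} lists some remaining questions. Complete proofs are in the appendices.

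\section{Notation and Preliminaries}\label{sec:notation}

We write $S^n$ for the symmetric $n\times n$ matrices and $\circ$ for the entrywise product. For a matrix $W$, the quantities $\|W\|$, $\|W\|_F$, $\|W\|_\infty$ and $\|W\|_{2,\infty}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm. Its singular values are $\sigma_1(W)\ge\sigma_2(W)\ge\dots$. The restriction of a vector $v$ to an index set $J$ is $v_J$. The symbol $\lesssim$ hides an absolute constant unless stated otherwise.

The ground truth $X=V\Sigma V^\top\in S^n$ is positive semidefinite of rank $r$, where $V\in\R^{n\times r}$ has orthonormal columns. After rescaling we may assume that $\sigma_r(X)=1$, so the condition number is $\kappa=\|X\|$. The coherence $\mu$ is defined by $\|V\|_{2,\infty}^2=\mu r/n$.

The outlier vector $s^\star\in\R^m$ is nonzero, and the magnitudes of its nonzero entries range from $\smin$ to $\smax$. Its \emph{layers} are the sets
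\[
\Omega_j=\{i: 2^j\le |s_i^\star|<2^{j+1}\},\qquad j\in\mathbb Z .
\]
The number $K$ of nonempty layers is at most $2+\log_2(\smax/\smin)$.

\section{Main Results}\label{sec:main}

\paragraph{Problem Formulation} We observe $y=\oA(X)+s^\star$ for a linear map $\oA:S^n\to\R^m$. Following \cite{you}, we minimize
\[
f(U,g,h)=\tfrac14\big\|\oA(UU^\top)+g\circ g-h\circ h-y\big\|_2^2,\qquad U\in\R^{n\times R},\quad g,h\in\R^m,
\]
where $R\ge n$, so that the model carries no information about the rank. Put $s_t=g_t\circ g_t-h_t\circ h_t$ and $z_t=y-\oA(U_tU_t^\top)-s_t$. Gradient descent with step size $\eta$ and learning rate ratio $\lambda$ is
\begin{equation}\label{eq:gd}
U_{t+1}=\big(I+\eta\oA^*(z_t)\big)U_t,\qquad g_{t+1}=g_t+\lambda\eta\, z_t\circ g_t,\qquad h_{t+1}=h_t-\lambda\eta\, z_t\circ h_t,
\end{equation}
where $\oA^*:\R^m\to S^n$ is the adjoint. For a small $\alpha>0$ we allow any initialization with
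\begin{equation}\label{eq:init}
\alpha^2\le\sigma_n(U_0)\le\|U_0\|\le\alpha,\qquad g_0=h_0=\alpha\mathbf 1 .
\end{equation}
This includes the choice $U_0=\alpha I$ of \cite{you} and, with high probability, a suitably scaled Gaussian matrix. The convex program associated with \eqref{eq:gd} in \cite{you} is
\begin{equation}\label{eq:convex}
\min_{X'\succeq0,\;s'}\ \operatorname{tr}X'+\lambda^{-1}\|s'\|_1\quad\text{subject to}\quad \oA(X')+s'=y .
\end{equation}

We say that $\oA$ satisfies $\mathrm{RIP}(r,k,\delta)$ if
\[
(1-\delta)\big(\|Z\|_F^2+\|v\|_2^2\big)\le\|\oA(Z)+v\|_2^2\le(1+\delta)\big(\|Z\|_F^2+\|v\|_2^2\big)
\]
for all $Z\in S^n$ of rank at most $r$ and all $k$-sparse $v$. The case $v=0$ alone cannot give recovery, since under an isometry a low-rank matrix may have a sparse image.

\paragraph{Results} We measure the size of an instance by $\Lambda=n+m+\kappa+\lambda+\lambda^{-1}+\smax+\smin^{-1}$. In the next two theorems, $c,C,C_0>0$ are absolute constants.

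\begin{thm}[Robust matrix sensing]\label{thm:sensing}
Let $s^\star$ have at most $k\le m$ nonzero entries. Suppose that $\oA$ satisfies $\mathrm{RIP}(2r+1,2k,\delta)$ and that
\[
0<\delta\le c\kappa^{-2}r^{-1/2},\qquad C\delta\kappa\sqrt{Kk}\le\lambda\le\sqrt k,\qquad \eta\le\Lambda^{-C_0},\qquad\alpha\le\Lambda^{-C_0}.
\]
Then the iterates \eqref{eq:gd}--\eqref{eq:init} converge to a global minimizer of $f$, and for every $t\ge1$,
\[
\|U_tU_t^\top-X\|_F+\|s_t-s^\star\|_2\le\alpha^{1/3}+\frac{\ln(1/\alpha)}{\delta\eta t}.
\]
\end{thm}

Take $\lambda=\sqrt k$ and write $k=pm$. By Lemma~\ref{lem:gauss}, Gaussian measurements satisfy the hypothesis with high probability when
\[
m\gtrsim\kappa^2(\kappa^2r+K)\,nr\qquad\text{and}\qquad p\ln(e/p)\lesssim\frac{1}{\kappa^2(\kappa^2r+K)} .
\]
The positions and values of the outliers may depend on $\oA$. For $K\le\kappa^2r$, the sample size has the order $\kappa^4r^2n$ used in \cite{stoger} without outliers.

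In robust PCA we have $\R^m=\R^{n\times n}$, $\oA(Z)=Z$ and $\oA^*(z)=(z+z^\top)/2$. The outliers need not be symmetric. Let $d_j$ be the largest number of elements of $\Omega_j$ in one row or column, and call $d=\sum_jd_j$ the \emph{layered sparsity} of $s^\star$.

\begin{thm}[Robust PCA]\label{thm:rpca}
Suppose that
\[
C\kappa d\le\lambda\le\frac{cn}{\mu r\kappa},\qquad\eta\le\frac{c}{\kappa^2+\lambda\smax},\qquad\alpha\le\Lambda^{-C_0}.
\]
Then the iterates \eqref{eq:gd}--\eqref{eq:init} converge to a global minimizer of $f$, and
\[
\|U_tU_t^\top-X\|_F+\|s_t-s^\star\|_F\le\alpha^{1/3}\qquad\text{for every}\quad t\ge\frac{C}{\eta}\Big(1+\frac1{\lambda\smin}\Big)\ln\frac1\alpha .
\]
\end{thm}

If each row and column has at most $pn$ outliers, then $d\le Kpn$. An admissible $\lambda$ therefore exists when $p\lesssim1/(K\mu r\kappa^2)$. The value $\lambda=\sqrt n$ recommended in \cite{you} is admissible when $\kappa d$ and $\mu r\kappa$ are small multiples of $\sqrt n$. In both theorems the step size does not depend on $\alpha$, so at a fixed step size the limit tends to the ground truth as $\alpha\to0$.

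The convex program \eqref{eq:convex} is insensitive to the magnitudes of the outliers. One might thus expect that $d$ can be replaced by the number of outliers per row. This is false.

\begin{thm}[The layered sparsity cannot be avoided]\label{thm:negative}
Let $\lambda>2$ be a non-integer and let $n\ge2\lambda+1$. There is an instance of robust PCA with $r=\kappa=1$, $\mu\le3$, at most two outliers in each row and column, and $d=\lfloor\lambda\rfloor+1$, that has the following properties.
\begin{enumerate}
\item The pair $(X,s^\star)$ is the unique solution of \eqref{eq:convex}.
\item For every sufficiently small $\alpha$, the gradient flow associated with \eqref{eq:gd}, started at $U_0=\alpha I$ and $g_0=h_0=\alpha\mathbf 1$, converges to a global minimizer with $\|U_\infty U_\infty^\top-X\|\ge\frac12\|X\|$. For each such $\alpha$, so does \eqref{eq:gd} with every sufficiently small $\eta$.
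\end{enumerate}
\end{thm}

Hence for $\kappa=1$ the condition $\lambda\ge Cd$ in Theorem~\ref{thm:rpca} is sharp up to the constant.

\section{Proof Outline}\label{sec:outline}

Put $\ell=\ln(1/\alpha)$, $\beta=\lambda\eta$ and
\[
M_t=U_tU_t^\top,\quad\Delta_t=X-M_t,\quad e_t=s^\star-s_t,\quad w_t=\oA(\Delta_t),\quad E_t=\oA^*(z_t)-\Delta_t .
\]
Then $z_t=e_t+w_t$, and \eqref{eq:gd} splits into the \emph{matrix slice}
\begin{equation}\label{eq:matrix}
U_{t+1}=\big(I+\eta(X-U_tU_t^\top+E_t)\big)U_t
\end{equation}
with input $E_t$, and a pair of \emph{scalar slices} $(g_{t,i},h_{t,i})$ with input $w_{t,i}$ for each measurement $i$. We bound the response of each slice to an arbitrary input, and then close the loop by induction. The trajectory has three stages.

\textit{(I) The absorption stage.} The scalar slices fit an outlier of size $a$ after about $\ell/(\beta a)$ steps. Until the large outliers are fitted, $E_t$ may be far larger than $X$. However, $U_t$ is still tiny, and only the sum $\eta\sum_t\|E_t\|$ matters. In robust PCA, layer $j$ contributes about $d_j\ell/\lambda$ to this sum, whatever its magnitude. This is the origin of the layered sparsity.

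\textit{(II) The convergence stage.} We split $U_t$ into a signal term of rank $r$ and a noise term, as in \cite{lmz,stoger,karnik}. The signal term grows and then converges, while the noise term and the slices of most clean measurements stay small. The stage ends when the residual is below $\alpha^{3/2}$.

\textit{(III) The interpolation stage.} The products $g_{t,i}h_{t,i}$ stay above roughly $\alpha^{2}$. The scalar slices therefore give $f$ a Polyak--\L ojasiewicz inequality with a constant of roughly that size. It bounds the length of the remaining trajectory by roughly $\alpha^{3/2}/\alpha$, so no early stopping is needed.

\paragraph{Additional challenges in the robust setting vs.\ tubal setting}
\begin{itemize}
\item The slices move on unrelated time scales, and the input of the matrix slice is not uniformly small. We work with summable, non-increasing bounds on the inputs.
\item Robust PCA has no RIP, so the input of every scalar slice must be bounded entrywise. We use an oblique signal decomposition whose recursion can be estimated row by row. Avoiding the Frobenius norm in this way is what saves the factor $\sqrt r$.
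\item The matrices $E_t$ do not commute. The growth of $U_t$ caused by one outlier can be handed on to a smaller outlier in a neighboring row, so the effects of different layers multiply. A chain of $\lfloor\lambda\rfloor$ such transfers proves Theorem~\ref{thm:negative}.
\end{itemize}

\section{Conclusion and Outlook}\label{sec:conclusion}

Viewing double overparametrization as a block-diagonal factorization leads to recovery guarantees for gradient descent without commutativity. It also reveals a sensitivity to the number of outlier scales that the convex program does not have. Our results concern positive semidefinite targets and $R\ge n$. The methods of \cite{yi,tong} have cheaper iterations and allow rectangular targets and arbitrary magnitudes. It remains open to treat $r\le R<n$, and to decide whether \eqref{eq:gd} tolerates a rank-independent fraction of randomly placed outliers. We have not optimized the exponent $1/3$ or the dependence on $\kappa$.

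\appendix

\section{Outline of Appendices}

Appendix~\ref{app:notation} collects further notation. Appendices~\ref{app:matrix} and~\ref{app:scalar} analyze the matrix slice and the scalar slices for arbitrary inputs, and Appendix~\ref{app:final} treats the interpolation stage. Theorems~\ref{thm:sensing} and~\ref{thm:rpca} are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:negative} in Appendix~\ref{app:negative}. Two standard facts about the RIP are deferred to Appendix~\ref{app:rip}.

\section{Additional Notation}\label{app:notation}

We set $\zeta=\alpha^{1.7}$ and $\tau_*=\lceil20\ell/\eta\rceil$. The constant $C_0$ is chosen last. Hence every fixed polynomial in $\Lambda$ and $\ell$ is at most $\alpha^{-0.01}$, and we use this without comment. The norm $\|\oA\|$ is taken from the Frobenius norm to the Euclidean norm.

Fix $\rho$ with $\|V\|_{2,\infty}\le\rho\le1$, so that $\rho\ge n^{-1/2}$. For matrices with $n$ rows define
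\[
\rn{W}=\max\{\|W\|,\ \|W\|_{2,\infty}/\rho\}.
\]
With $Q=I-VV^\top$, we have $\rn V=1$, $\rn{WW'}\le\rn W\|W'\|$, $\rn{QW}\le2\rn W$ and $\rn W\le\|W\|/\rho$.

For a positive integer $\tau$ let
\[
\psi_\tau(t)=\min\{1,\ e^{-\ell(t-\tau)/\tau}\},
\]
and let $\psi_\infty\equiv1$. Then $\sum_{t\ge0}\psi_\tau(t)\le3\tau$ and $\psi_\tau(3\tau)=\alpha^2$. An \emph{envelope} is a finite nonnegative combination of such functions. Envelopes are non-increasing.

\begin{lem}\label{lem:env}
Let $F$ be an envelope and $x_\tau\ge0$. Suppose that $x_{t+1}\le(1-q_t)x_t+q_tF(t)$ and $2\ell/\tau\le q_t\le1$ for $\tau\le t<T$. Then $x_t\le(x_\tau+2F(\tau))\psi_\tau(t)+2F(t)$ for $\tau\le t\le T$.
\end{lem}
\begin{proof}
Write $F=F_1+F_2$, where $F_1$ collects the terms $\psi_{\tau'}$ with $\tau'\le\tau$. Put $G(t)=(x_\tau+2F(\tau))\psi_\tau(t)+2F_2(t)$. For $t\ge\tau$ we have $F_1(t)\le F_1(\tau)\psi_\tau(t)$, and so $F(t)\le G(t)/2$. Also $G(t+1)\ge e^{-\ell/\tau}G(t)\ge(1-q_t/2)G(t)$. Thus $x_t\le G(t)$ implies $x_{t+1}\le(1-q_t/2)G(t)\le G(t+1)$.
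\end{proof}

\section{Analysis of the Matrix Slice}\label{app:matrix}

\begin{prop}\label{prop:matrix}
There are absolute constants $c_0,C_1>0$ such that the following holds. Let $U_0,\dots,U_T$ follow \eqref{eq:matrix} and \eqref{eq:init} with $\eta\le c_0\kappa^{-2}$. Suppose that for $t<T$ the inputs are symmetric and satisfy $\|E_t\|\le\eps_t$ and $\rn{E_tW}\le\eps_t\rn W$ for all $W$, where $(\eps_t)$ is non-increasing and
\begin{equation}\label{eq:budget}
\eta\eps_0\le\tfrac14,\qquad\eta\sum_{t<T}\eps_t\le\frac{c_0\ell}{\kappa}.
\end{equation}
\begin{enumerate}
\item[(i)] For $t\le T$ we have $\|U_t\|^2\le2\kappa$, $\|\Delta_t\|_\infty\le5\kappa\rho^2$ and $\sigma_{r+1}(U_t)\le\alpha^{0.9}$.
\item[(ii)] For $\tau_*\le t\le T$ there are numbers $x_t\in[0,3\kappa]$ with $\|\Delta_t\|\le3x_t+\zeta$ and $\|\Delta_t\|_\infty\le\rho^2(3x_t+\zeta)$, such that
\[
x_{t+1}\le(1-\eta/8)x_t+C_1\eta(\kappa\eps_t+\zeta)\qquad(\tau_*\le t<T).
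\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $t_0=\lceil\ell/(50\kappa\eta)\rceil$. Monotonicity and \eqref{eq:budget} give $\eps_t\le c_0\ell/(\kappa\eta(t+1))$. Hence $\eps_t\le50c_0$ for $t\ge t_0$, and $\eps_t\le c_0/\kappa$ for $t\ge\ell/\eta$.

\emph{Step 1: absorption.} As long as $\|U_t\|\le1$, the eigenvalues of $I+\eta(X-M_t+E_t)$ lie between $1-\eta(1+\eps_t)\ge e^{-2\eta(1+\eps_t)}$ and $e^{\eta(\kappa+\eps_t)}$. By induction, for $t\le t_0$,
\[
\|U_t\|\le\alpha e^{\eta\kappa t_0+c_0\ell}\le\alpha^{0.95},\qquad\sigma_n(U_t)\ge\alpha^2e^{-2\eta t_0-2c_0\ell}\ge\alpha^{2.5}.
\]
Since $\|X\|_\infty\le\kappa\rho^2$, this proves (i) for $t\le t_0$.

\emph{Step 2: signal decomposition.} For $t\ge t_0$ put $H_t=(X+E_t)(I-\eta M_t)^{-1}$. Then \eqref{eq:matrix} factors as
\begin{equation}\label{eq:factor}
U_{t+1}=(I+\eta H_t)(I-\eta M_t)U_t=(I+\eta H_t)\,U_t\,(I-\eta U_t^\top U_t).
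\end{equation}
Define
\[
Y_{t_0}=V,\qquad J_t=V^\top(I+\eta H_t)Y_t,\qquad Y_{t+1}=(I+\eta H_t)Y_tJ_t^{-1}.
\]
Then $V^\top Y_t=I$, so $Y_t=V+\Theta_t$ with $\Theta_t=QY_t$. We decompose
\[
U_t=Y_tV^\top U_t+N_t,\qquad N_t=(I-Y_tV^\top)U_t,\qquad V^\top N_t=0 .
\]
We show by induction that these objects are well defined and that
\begin{equation}\label{eq:ind}
\|U_t\|^2\le2\kappa,\qquad\rn{\Theta_t}\le500c_0\le\tfrac1{10},\qquad\|N_t\|\le\alpha^{0.9}.
\end{equation}
This holds at $t_0$ by Step 1. Assume it holds up to time $t$. Then
\begin{equation}\label{eq:rows}
\rn{U_t}\le1.1\sqrt{2\kappa}+\alpha^{0.9}/\rho\le2\sqrt\kappa,\qquad\rn{M_tW}\le3\kappa\|W\|.
\end{equation}
By the Neumann series, multiplication by $(I-\eta M_t)^{-1}$ at most doubles both $\|\cdot\|$ and $\rn\cdot$, and $\|(I-\eta M_t)^{-1}-I\|\le4\eta\kappa$. Since $QX=0$, it follows that
\[
V^\top H_t=\Sigma V^\top+\Xi_t\ \text{ with }\ \|\Xi_t\|\le4\eta\kappa^2+2\eps_t\le\tfrac14,\qquad\|QH_t\|\le2\eps_t,\qquad\rn{QH_tY_t}\le5\eps_t .
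\]
Thus $J_t=I+\eta\Sigma+\eta\Xi_tY_t$ satisfies $\sigma_r(J_t)\ge1+\eta/2$. From $\Theta_{t+1}=(\Theta_t+\eta QH_tY_t)J_t^{-1}$ we obtain
\begin{equation}\label{eq:theta}
(1+\eta/2)\rn{\Theta_{t+1}}\le\rn{\Theta_t}+5\eta\eps_t .
\end{equation}
This propagates the bound on $\Theta_t$. Summing it gives $\sum_{u=t_0}^t\rn{\Theta_{u+1}}\le10\sum_{u=t_0}^t\eps_u$.

The matrix $I-Y_{t+1}V^\top=Q-\Theta_{t+1}V^\top$ annihilates $(I+\eta H_t)Y_t$. Applying it to \eqref{eq:factor} gives
\[
N_{t+1}=\big(I+\eta QH_t-\eta\Theta_{t+1}\Xi_t\big)N_t\,(I-\eta U_t^\top U_t).
\]
The last factor is a contraction, so $\|N_{t+1}\|\le(1+2\eta\eps_t+\eta\|\Theta_{t+1}\|)\|N_t\|$. Multiplying these bounds from $t_0$ on, we get $\|N_{t+1}\|\le\alpha^{0.95}e^{12c_0\ell}\le\alpha^{0.9}$.

Finally, \eqref{eq:matrix} gives $\|U_{t+1}\|\le\|U_t\|(1-\eta\|U_t\|^2+2\eta\kappa)$. The right side is increasing in $\|U_t\|\in[0,\sqrt{2\kappa}]$ and equals $\sqrt{2\kappa}$ at the right endpoint. This completes the induction, and (i) follows from \eqref{eq:ind} and \eqref{eq:rows}. Applying \eqref{eq:theta} from time $\lceil\ell/\eta\rceil$ on, we also get
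\begin{equation}\label{eq:theta2}
\rn{\Theta_t}\le10c_0/\kappa+\alpha^4\le11c_0/\kappa\qquad(t\ge\tau_*).
\end{equation}

\emph{Step 3: growth of the signal.} We claim that $M_t\succeq b_tY_tY_t^\top$, where $b_{t_0}=\alpha^5$ and $b_{t+1}=(1+\eta)b_t/(1+5\eta b_t)$. Step 1 gives the case $t=t_0$. We have $(1-x)^2(1+4x)\ge1$ on $[0,\frac14]$, and the map $M\mapsto M(I+4\eta M)^{-1}$ preserves the order of positive semidefinite matrices. Since $\|Y_t\|^2\le\frac54$, the claim at time $t$ implies
\[
M_t(I-\eta M_t)^2\succeq M_t(I+4\eta M_t)^{-1}\succeq\frac{b_t}{1+5\eta b_t}Y_tY_t^\top .
\]
Multiply by $I+\eta H_t$ on the left and by its transpose on the right. By \eqref{eq:factor}, $(I+\eta H_t)Y_t=Y_{t+1}J_t$ and $J_tJ_t^\top\succeq(1+\eta)I$, the claim holds at time $t+1$. Now $b_{t+1}^{-1}-5=(b_t^{-1}-5)/(1+\eta)$, and therefore
\[
P_t:=V^\top M_tV\succeq b_tI\succeq\tfrac16I\qquad(t\ge\tau_*).
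\]

\emph{Step 4: convergence.} Let $t\ge\tau_*$ and drop the index $t$. Put
\[
D=\Sigma-P,\qquad L=QMV,\qquad\Gamma=QMQ,\qquad x=\|D\|+\rn L .
\]
Since $L=\Theta P+NU^\top V$, the bounds \eqref{eq:ind} and \eqref{eq:theta2} give $\rn L\le23c_0$, and so $x\le3\kappa$. Let $\Pi=U^\top VP^{-1}V^\top U$ be the orthogonal projection onto the row space of $V^\top U$. Then $QU(I-\Pi)=N(I-\Pi)$, and hence
\[
\Gamma=LP^{-1}L^\top+N(I-\Pi)N^\top,\qquad\Delta=VDV^\top-LV^\top-VL^\top-\Gamma .
\]
These identities give the two bounds on $\Delta$ in (ii), and also $\rn{\Gamma W}\le(x+\zeta)\|W\|$.

With $Z=\Delta+E$ and $G=EM+ME+\eta ZMZ$, we have $M_{t+1}=M+\eta(\Delta M+M\Delta)+\eta G$. Substituting $MV=VP+L$ and $\Delta V=VD-L$ yields
\begin{align*}
D_{t+1}&=D(\tfrac12I-\eta P)+(\tfrac12I-\eta P)D+2\eta L^\top L-\eta V^\top GV,\\
L_{t+1}&=L(I-\eta P)+\eta LD-2\eta\Gamma L+\eta QGV .
\end{align*}
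By \eqref{eq:rows} we have $\rn{ZW}\le5\kappa\rn W$. Also $\|ZV\|\le x+\eps$. Thus
\[
\rn{GV}\le6\kappa\eps+15\eta\kappa^2(x+\eps)\le7\kappa\eps+15c_0x .
\]
Each of $\|L^\top L\|$, $\rn{LD}$ and $\rn{\Gamma L}$ is at most $23c_0(x+\zeta)$. Using $\frac16I\preceq P\preceq2\kappa I$, we conclude that
\[
x_{t+1}\le(1-\eta/6)x+160c_0\eta(x+\zeta)+21\eta\kappa\eps .
\]
For small $c_0$ this proves (ii).
\end{proof}

\section{Analysis of the Scalar Slices}\label{app:scalar}

Here we fix one measurement and drop its index. Exchanging $g$ and $h$ if necessary, we assume that its outlier value $a$ is nonnegative. Thus $g_0=h_0=\alpha$ and
\[
g_{t+1}=g_t(1+\beta z_t),\qquad h_{t+1}=h_t(1-\beta z_t),\qquad z_t=e_t+w_t,\qquad e_t=a-s_t=a-g_t^2+h_t^2 .
\]
We use the potential $\Phi=g^2+h^2-a+a\ln(a/g^2)\ge0$, read as $g^2+h^2$ when $a=0$. It is the relative entropy familiar from the mirror descent view of this parametrization, cf.\ \cite{woodworth}.

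\begin{lem}\label{lem:scalar}
Suppose that $|w_t|\le\bar w$ for $t<T$, and that
\[
a+\bar w\le\alpha^{-0.1},\qquad\beta(a+\bar w+\alpha^2)\le\tfrac1{100},\qquad\beta^2\sum_{t<T}w_t^2\le\tfrac{\ell}{100}.
\]
Then the following hold up to time $T$.
\begin{enumerate}
\item[(a)] $e_{t+1}=(1-q_t)e_t-q_tw_t$ with $\beta(g_t^2+h_t^2)\le q_t\le1$. Moreover $|e_t|\le\max\{a,\bar w\}$ and $g_t^2+h_t^2\le|s_t|+2\alpha^2$.
\item[(b)] If $\beta\sum_{u<t}(a+|w_u|)\le\ell/10$, then $|s_t|\le\alpha^{1.8}$.
\item[(c)] $\Phi_{t+1}\le\Phi_t-\beta e_t^2+\beta w_t^2$, $g_th_t\ge\alpha^{2.2}$ and $\alpha^{2.3}\le g_t\le\alpha^{-0.1}$.
\item[(d)] $\Phi_t\le3|e_t|+2\alpha^2+5\ell a\cdot\mathbf 1\{|e_t|\ge a/2\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Assume inductively that $|e_t|\le\max\{a,\bar w\}$, $g_t,h_t>0$ and $g_th_t\le\alpha^2$. Then $\min\{g_t,h_t\}\le\alpha$, so $g_t^2+h_t^2\le|s_t|+2\alpha^2\le2a+\bar w+2\alpha^2$. Also $|\beta z_t|\le\frac1{50}$. We have $s_{t+1}-s_t=q_tz_t$ with $q_t=2\beta(g_t^2+h_t^2)+\beta^2z_ts_t$, which lies in the stated range. So $e_{t+1}$ is a convex combination of $e_t$ and $-w_t$. Together with $g_{t+1}h_{t+1}=(1-\beta^2z_t^2)g_th_t$, this continues the induction.

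(b) Put $v=\beta(a+|w_t|)$ and suppose that $g_t\ge h_t$. Then $g_{t+1}\le(1+v)g_t$. Since $\beta h_t(g_t+h_t)\le2\beta\alpha^2\le1$, also
\[
h_{t+1}\le h_t+\beta h_t(g_t+h_t)(g_t-h_t)+vh_t\le(1+v)g_t .
\]
The case $h_t\ge g_t$ is symmetric. Hence $\max\{g_t,h_t\}\le\alpha e^{\ell/10}=\alpha^{0.9}$ under the hypothesis of (b).

(c) We use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $2z_te_t=z_t^2+e_t^2-w_t^2$. They give
\[
\Phi_{t+1}-\Phi_t\le-2\beta z_te_t+\beta^2z_t^2(g_t^2+h_t^2+2a)\le-\beta e_t^2-\tfrac\beta2z_t^2+\beta w_t^2 .
\]
Since $\Phi_0\le2\alpha^2+3a\ell$, summation yields $\beta^2\sum_tz_t^2\le2\beta\Phi_0+\ell/50\le0.08\,\ell$. Hence $g_th_t\ge\alpha^2e^{-0.16\ell}\ge\alpha^{2.2}$. By (a) we have $g_t,h_t\le\alpha^{-0.1}$, which gives the bounds on $g_t$.

(d) By (a), $\Phi_t\le|e_t|+2\alpha^2+a\ln(a/g_t^2)$. By (c), the last term is at most $5\ell a$. If $|e_t|<a/2$, then $g_t^2\ge s_t>a/2$, and that term is at most $a(a-s_t)/s_t\le2|e_t|$.
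\end{proof}

The next lemma shows that an outlier is fitted on its own time scale when the input is summable.

\begin{lem}\label{lem:track}
In the setting of Lemma~\ref{lem:scalar}, let $a\ge\alpha$. Suppose that $|w_t|\le F(t)$ for an envelope with $\beta\sum_{t\le T}F(t)\le\ell/100$. Then for every integer $\tau\ge13\ell/(\beta a)$ and all $t\le T$,
\[
|e_t|\le3a\,\psi_\tau(t)+2F(t).
\]
\end{lem}

\begin{proof}
Let $t'=\lfloor\ell/(20\beta a)\rfloor$. For $t\le t'$, Lemma~\ref{lem:scalar}(b) gives $|e_t|\le2a$. For $t'\le t\le T$, monotonicity gives $F(t)\le\ell/(100\beta(t+1))\le a/5$. By part (a), $|e_t|\le2a$ holds at all times. Moreover, after time $t'$ the inequality $s_t\ge a/2$ persists once it holds.

While $t\ge t'$ and $s_t<a/2$, we have $z_t\ge a/4$, so $\ln g_t$ grows by at least $\beta a/5$ per step. By part (c) this lasts at most $12\ell/(\beta a)$ steps. Thus for $t\ge\tau$ we have $s_t\ge a/2$ and $q_t\ge\beta a/2\ge2\ell/\tau$. Lemma~\ref{lem:env}, applied to $|e_t|$, gives the claim for $t\ge\tau$. For $t<\tau$ it follows from $|e_t|\le2a$.
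\end{proof}

\section{Analysis of the Interpolation Stage}\label{app:final}

In the variables $(U,g/\sqrt\lambda,h/\sqrt\lambda)$, the iteration \eqref{eq:gd} is ordinary gradient descent with step size $\eta$. Let $\nabla_t$ be the gradient in these variables, so that
\begin{equation}\label{eq:grad}
\|\nabla_t\|^2=\|\oA^*(z_t)U_t\|_F^2+\lambda\sum_i(g_{t,i}^2+h_{t,i}^2)z_{t,i}^2 .
\end{equation}
Define $B_t=\|\oA\|^2\|U_t\|^2+\lambda\max_i(g_{t,i}^2+h_{t,i}^2)+(\|\oA\|+\lambda)\|z_t\|_2$. Part (b) below is the usual path length argument under a Polyak--\L ojasiewicz inequality, cf.\ \cite{oymak}.

\begin{lem}\label{lem:final}
There is an absolute constant $c_2\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\eta B_t\le c_2$, then $\|z_{t+1}\|_2^2\le\|z_t\|_2^2-2\eta\|\nabla_t\|^2$.
\item[(b)] Let $0<\gamma\le\min_ig_{T,i}h_{T,i}$ and $\vartheta=\|z_T\|_2/\sqrt{\lambda\gamma}$. If $\eta\big(B_T+(\|\oA\|^2+\lambda^2)\vartheta^2\big)\le c_2/2$, then the iterates converge to a zero of $f$. For all $t\ge T$ they satisfy $\|z_t\|_2\le\|z_T\|_2$ and $\|U_t-U_T\|_F\le\vartheta$.
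\end{enumerate}
\end{lem}

\begin{proof}
(a) Along the segment joining the two iterates, $\|U\|$, $|g_i|$ and $|h_i|$ at most double, and the residual changes by $O(\eta B_t\|z_t\|_2)$. On this segment the Jacobian of the residual has squared norm $O(B_t)$. The second derivative of the residual, paired with the residual, has norm $O((\|\oA\|+\lambda)\|z_t\|_2)$. So the Hessian of $f$ has norm $O(B_t)$ there. For small $c_2$, Taylor's formula shows that $f=\frac14\|z\|_2^2$ decreases by at least $\frac\eta2\|\nabla_t\|^2$.

(b) Suppose that $\eta B_u\le c_2$ and $\min_ig_{u,i}h_{u,i}\ge\gamma/2$ for $T\le u<t$. For these $u$, \eqref{eq:grad} gives $\|\nabla_u\|^2\ge\lambda\gamma\|z_u\|_2^2$. If $z_u\ne0$, part (a) then gives
\[
\|z_u\|_2-\|z_{u+1}\|_2\ge\frac{\eta\|\nabla_u\|^2}{\|z_u\|_2}\ge\sqrt{\lambda\gamma}\,\eta\|\nabla_u\|\ge\beta\gamma\|z_u\|_2 ,
\]
and if $z_u=0$ the iteration has stopped. Hence the path from $T$ to $t$ has length at most $\vartheta$ in the rescaled variables, so $B_t\le2B_T+2(\|\oA\|^2+\lambda^2)\vartheta^2\le c_2/\eta$. Also $\sum_u\beta^2\|z_u\|_2^2\le\beta\|z_T\|_2^2/\gamma=\eta\lambda^2\vartheta^2\le\frac12$, so $g_{t,i}h_{t,i}\ge\gamma/2$. By induction these bounds hold for all $t$. The path has finite length and the residual decays geometrically.
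\end{proof}

We apply (b) at a time $T$ at which $\eta\le1$, $\|\oA\|\le\sqrt{2n}$ and
\begin{equation}\label{eq:handover}
\|z_T\|_2\le\alpha^{3/2},\qquad\|\Delta_T\|_F\le3\alpha^{3/2},\qquad\min_ig_{T,i}h_{T,i}\ge\alpha^{2.2},\qquad\eta B_T\le c_2/4 .
\end{equation}
Then $\vartheta\le\alpha^{0.4}/\sqrt\lambda$, and the hypothesis of (b) holds. For $t\ge T$ we have $\|\Delta_t\|_F\le\|\Delta_T\|_F+(2\|U_T\|+\vartheta)\vartheta$ and $\|e_t\|_2\le\|z_t\|_2+\|\oA\|\|\Delta_t\|_F$. Thus the iterates converge to a global minimizer, and
\begin{equation}\label{eq:forever}
\|\Delta_t\|_F+\|e_t\|_2\le\alpha^{1/3}\qquad\text{for all }t\ge T .
\end{equation}

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:sensing}}

Increasing $\delta$ preserves the RIP and strengthens the conclusion. We may therefore take $\delta$ as large as the hypotheses allow, so that $1/\delta$ is polynomial in $\Lambda$. By Lemma~\ref{lem:rip}, $\|\oA\|\le\sqrt{2n}$. Take $\rho=1$, so that $\rn\cdot=\|\cdot\|$. Put
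\[
\eps_t=3\delta\|z_t\|_2,\qquad\omega_t=\big(\|\Delta_t\|_F^2+\|e_t\|_2^2\big)^{1/2},
\]
and let $T\le\infty$ be the first time at which $\|z_T\|_2\le\alpha^{3/2}$. The bound on $\eta$ gives $\eta\eps_0\le\frac14$. We prove by induction on $t\le T$ that for all $u<t$,
\begin{equation}\label{eq:S1}
\tfrac12\|z_u\|_2\le\omega_u\le2\|z_u\|_2,\qquad\|E_u\|\le\eps_u,\qquad\max_{|J|\le2k}\|(w_u)_J\|_2\le\eps_u,\qquad\|z_{u+1}\|_2\le\|z_u\|_2,
\end{equation}
and that
\begin{equation}\label{eq:S2}
\eta\sum_{u<t}\eps_u\le c_0\ell/\kappa .
\end{equation}
There is nothing to prove for $t=0$. Assume both statements at some $t\le T$.

\emph{Step 1: few clean slices become active.} Proposition~\ref{prop:matrix} applies up to time $t$. In particular $\|w_u\|_2\le\bar w:=3n\kappa$ for $u\le t$. For each $i$ we have $\beta^2\sum_{u\le t}w_{u,i}^2\le\beta\bar w(\lambda\ell+\beta\bar w)$. By the bound on $\eta$, Lemma~\ref{lem:scalar} therefore applies to every measurement up to time $t+1$. Moreover $B_t$ is polynomial in $\Lambda$, so $\eta B_t\le c_2/4$.

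Call $i$ active if $\beta\sum_{u<t}|w_{u,i}|>\ell/10$. If $J'$ were a set of $k$ active indices, the triangle inequality would give
\[
\sqrt k\,\ell/10<\beta\sum_{u<t}\|(w_u)_{J'}\|_2\le\lambda c_0\ell,
\]
contradicting $\lambda\le\sqrt k$. So the set $J$ of active or corrupted indices has at most $2k$ elements. By Lemma~\ref{lem:scalar}(b), $|e_{u,i}|\le\alpha^{1.8}$ for $i\notin J$ and $u\le t$.

By Proposition~\ref{prop:matrix}(i), each $\Delta_u$ with $u\le t$ is within $\sqrt n\,\alpha^{1.8}$ in Frobenius norm of a symmetric matrix of rank at most $2r$. The RIP and Lemma~\ref{lem:rip} now give
\begin{equation}\label{eq:S3}
\big|\|z_t\|_2-\omega_t\big|,\quad\|E_t\|,\quad\max_{|J'|\le2k}\|(w_t)_{J'}\|_2\ \le\ \delta\omega_t+\zeta .
\end{equation}
Suppose from now on that $t<T$. Then $\zeta\le\delta\|z_t\|_2/100$. So \eqref{eq:S3} and Lemma~\ref{lem:final}(a) prove \eqref{eq:S1} for $u=t$.

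\emph{Step 2: the residual leaves each dyadic level quickly.} For $\varrho\in2^{\mathbb Z}$, let $I_\varrho$ be the set of $u\le t$ with $\varrho/2<\|z_u\|_2\le\varrho$. It is an interval. Only $O(\ell)$ of these intervals are nonempty, and they have $\varrho>\alpha^{3/2}$. We first find a final segment $I'_\varrho$ of $I_\varrho$ on which $\|\Delta_u\|_F\le\varrho/8$.

We always have $\|\Delta_u\|_F\le\sqrt{2r}\|\Delta_u\|+\zeta\le3\kappa\sqrt r$. If $\varrho\ge24\kappa\sqrt r$, we can thus take $I_\varrho'=I_\varrho$. Otherwise we remove the first $2\tau_*$ elements. Each remaining $u$ is preceded by $\tau_*$ steps in which Proposition~\ref{prop:matrix}(ii) applies with $\eps\le3\delta\varrho$. Hence $x_u\lesssim\kappa\alpha^{2.5}+\kappa\delta\varrho+\zeta$, and $\|\Delta_u\|_F\lesssim\sqrt r\kappa\delta\varrho$. This is at most $\varrho/8$ when $c$ is small.

On $I_\varrho'$ we have $\omega_u\ge\varrho/4$. Therefore $\|(e_u)_J\|_2^2\ge\varrho^2/25$, while $\|(w_u)_J\|_2^2\le\varrho^2/50$. Let $u_0$ be the first element of $I'_\varrho$, if there is one. Summing Lemma~\ref{lem:scalar}(c) over $J$ and $I'_\varrho$ gives
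\[
\frac{\beta\varrho^2|I'_\varrho|}{50}\le\sum_{i\in J}\Phi_{u_0,i}\lesssim\sqrt k\,\varrho+\ell\sum_j\min\{|\Omega_j|2^j,\ \varrho^22^{-j}\}.
\]
The second inequality is Lemma~\ref{lem:scalar}(d). Indeed $\|e_{u_0}\|_2\le2\varrho$, so at most $16\varrho^24^{-j}$ indices satisfy $|e_{u_0,i}|\ge2^{j-1}$. Consequently
\[
\eta\varrho|I_\varrho|\lesssim\frac{\sqrt k}{\lambda}+\frac\ell\lambda\sum_j\min\Big\{\frac{|\Omega_j|2^j}{\varrho},\frac{\varrho}{2^j}\Big\}+\ell\varrho\cdot\mathbf 1\{\varrho<24\kappa\sqrt r\}.
\]
Summed over dyadic $\varrho$, the $j$th minimum contributes $O(\sqrt{|\Omega_j|})$, and $\sum_j\sqrt{|\Omega_j|}\le\sqrt{Kk}$. Hence
\[
\eta\sum_{u\le t}\eps_u\le3\delta\sum_\varrho\eta\varrho|I_\varrho|\lesssim\delta\ell\Big(\frac{\sqrt{Kk}}\lambda+\kappa\sqrt r\Big)\le\Big(\frac1C+c\Big)\frac\ell\kappa .
\]
For suitable $c$ and $C$ this is \eqref{eq:S2} at time $t+1$. The induction is complete.

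\emph{Step 3: conclusion.} Since $\eps_u>3\delta\alpha^{3/2}$ for $u<T$, \eqref{eq:S2} shows that $T$ is finite. For $1\le t<T$, \eqref{eq:S1} and \eqref{eq:S2} give
\[
\|\Delta_t\|_F+\|e_t\|_2\le3\|z_t\|_2=\eps_t/\delta\le\ell/(\delta\eta t).
\]
At $t=T$, Step 1 up to \eqref{eq:S3} and Lemma~\ref{lem:scalar}(c) give \eqref{eq:handover}. So \eqref{eq:forever} covers all $t\ge T$. \qed

\subsection{Proof of Theorem~\ref{thm:rpca}}

Now $w_t=\Delta_t$ and $E_t=(e_t+e_t^\top)/2$. Take $\rho^2=\mu r/n$. The hypotheses give
\begin{equation}\label{eq:R0}
\lambda\kappa\rho^2\le c,\qquad d/\lambda\le1/(C\kappa),\qquad d\kappa\rho^2\le c/\kappa,\qquad\beta\smax\le c .
\end{equation}
For each nonempty layer put $\tau_j=\lceil13\ell/(\beta2^j)\rceil$, and let $T=3\max\{\tau_*,\max_j\tau_j\}$. Then $T$ is at most the iteration count in the theorem. With $c_1=c_0/200$ and an absolute constant $C_2\ge5$ fixed below, define the envelopes
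\[
\eps(t)=12\sum_jd_j2^j\psi_{\tau_j}(t)+\frac{c_1}\kappa\psi_{\tau_*}(t)+\zeta,\qquad F(t)=C_2\kappa\rho^2\big(\psi_{\tau_*}(t)+\eps(t)\big).
\]
We choose $c$ small and $C$ large in terms of $c_0$, $c_2$ and $C_2$. By \eqref{eq:R0} and $\sum_t\psi_\tau(t)\le3\tau$, we then have $\eta\eps(0)\le\frac14$ and
\begin{equation}\label{eq:R1}
\eta\sum_{t\le T}\eps(t)\le\frac{504\,d\ell}\lambda+\frac{63c_1\ell}\kappa+\eta(T+1)\zeta\le\frac{c_0\ell}\kappa,\qquad\beta\sum_{t\le T}F(t)\le64C_2\lambda\kappa\rho^2\ell\le\frac\ell{100}.
\end{equation}

We claim that for $t\le T$, every row and every column of $e_t$ has $\ell_1$ norm at most $\eps(t)$. Assume this for all $u<t$. The symmetric matrix $E_u$ then has absolute row sums at most $\eps(u)$. This implies $\|E_u\|\le\eps(u)$ and $\|E_uW\|_{2,\infty}\le\eps(u)\|W\|_{2,\infty}$. So Proposition~\ref{prop:matrix} applies up to time $t$.

Apply Lemma~\ref{lem:env} to $x_u$ with $q_u=\eta/8$ and the envelope $16C_1\kappa\eps$. Since $\kappa\eps(\tau_*)\le1$ by \eqref{eq:R1}, we get $x_u\lesssim\kappa(\psi_{\tau_*}(u)+\eps(u))$ for $\tau_*\le u\le t$. If $C_2$ is large in terms of $C_1$, parts (i) and (ii) of the proposition yield
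\[
\|\Delta_u\|_\infty\le\min\{5\kappa\rho^2,F(u)\}\qquad(u\le t).
\]
By \eqref{eq:R0} and \eqref{eq:R1}, Lemma~\ref{lem:scalar} applies to every entry with $\bar w=5\kappa\rho^2$. Its part (b) bounds the clean entries of $e_t$ by $\alpha^{1.8}$. Lemma~\ref{lem:track} bounds the entries in $\Omega_j$ by $6\cdot2^j\psi_{\tau_j}(t)+2F(t)$. So each row and column of $e_t$ has $\ell_1$ norm at most
\[
6\sum_jd_j2^j\psi_{\tau_j}(t)+2C_2d\kappa\rho^2\big(\psi_{\tau_*}(t)+\eps(t)\big)+n\alpha^{1.8}\le\eps(t).
\]
Here we used $2C_2d\kappa\rho^2\le c_1/(2\kappa)\le\frac12$ and $n\alpha^{1.8}\le\zeta/2$. This proves the claim.

At time $T$, all of $\psi_{\tau_j}$ and $\psi_{\tau_*}$ are at most $\alpha^2$. Hence $\eps(T)\le2\zeta$ and $\|\Delta_T\|_F+\|e_T\|_F\le\alpha^{3/2}$. By Lemma~\ref{lem:scalar}, all products $g_{T,i}h_{T,i}$ are at least $\alpha^{2.2}$, and $B_T\le3\kappa+\lambda\smax$. So \eqref{eq:handover} holds, and \eqref{eq:forever} finishes the proof. \qed

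\section{Proof of Theorem~\ref{thm:negative}}\label{app:negative}

Let $q=\lfloor\lambda\rfloor+1$ and $\theta=1-(q-1)/\lambda\in(0,1/\lambda)$. Fix $b$ with $0<1/b\le\frac1{10}\min\{\theta,1/\lambda-\theta\}$. Let $X=vv^\top$, where the unit vector $v$ vanishes on the first $q$ coordinates and is constant on the other $n-q>\lambda$ coordinates. The only outliers are
\[
s^\star_{j,j+1}=s^\star_{j+1,j}=a_j:=b^{\,q+1-j}\quad(1\le j<q),\qquad s^\star_{qq}=1 .
\]
Then $\mu=n/(n-q)\le3$ and $d=q$. In this appendix, implied constants may depend on the instance and on $\lambda$, but not on $\alpha$.

\paragraph{The convex program.} Put $W=vv^\top+\lambda^{-1}\operatorname{sign}(s^\star)$. Since $\|\operatorname{sign}(s^\star)\|\le2<\lambda$, we have $W\preceq I$, and $v$ spans the eigenspace of the eigenvalue $1$. Moreover $|W_{ij}|\le1/\lambda$, with strict inequality off the support of $s^\star$. Every feasible pair therefore satisfies
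\[
\operatorname{tr}X'+\lambda^{-1}\|s'\|_1\ge\langle W,X'+s'\rangle=\operatorname{tr}X+\lambda^{-1}\|s^\star\|_1 .
\]
Equality forces $X'$ to be a multiple of $X$ and $s'$ to vanish off the support of $s^\star$. Hence it forces $(X',s')=(X,s^\star)$.

\paragraph{The flow.} The flow is $\dot U=\oA^*(z)U$, $\dot g=\lambda z\circ g$, $\dot h=-\lambda z\circ h$. It conserves $g_{ij}h_{ij}=\alpha^2$, so \eqref{eq:grad} gives
\begin{equation}\label{eq:flowPL}
-\dot f\ge\|\dot U\|_F^2+8\lambda\alpha^2f .
\end{equation}
In the rescaled variables the speed of the flow is $(-\dot f)^{1/2}\le-\dot f/(8\lambda\alpha^2f)^{1/2}$. Thus the flow converges to a zero of $f$, and its length after time $t$ is $O(\sqrt{f(t)}/\alpha)$.

By uniqueness of solutions, $z$ stays symmetric, and $U$ and $z$ stay block diagonal. From now on all matrices, and $f$, refer to the leading $q\times q$ block. There $X=0$ and $z=e-M$, and \eqref{eq:flowPL} still holds. We show that $M_{qq}(\infty)\to1$ as $\alpha\to0$.

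Let $\Phi_{ij}$ be the potentials of Appendix~\ref{app:scalar}, and let $z'$ consist of the first $q-1$ rows of $z$. We have $\dot\Phi_{ij}=-2\lambda z_{ij}e_{ij}$ and $\dot M_{ii}=2\sum_jz_{ij}M_{ij}$. Therefore
\begin{equation}\label{eq:Psi}
\Psi:=\sum_{i<q}\Big(M_{ii}+\frac1\lambda\sum_{j\le q}\Phi_{ij}\Big)\ge0\qquad\text{satisfies}\qquad\dot\Psi=-2\|z'\|_F^2 .
\end{equation}

\emph{Step 1: the chain amplifies $U$.} Put $\nu=\int_0^tz$ and $\varphi(x)=2\alpha^2\sinh(2\lambda x)$. Entrywise, $s=\varphi(\nu)$ and $\dot\nu=s^\star-M-\varphi(\nu)$. Let $\nu^0$ solve the same equation with $M$ replaced by $0$. Put $z^0=\dot\nu^0$, which is entrywise nonnegative, and let $\dot U^0=z^0U^0$ with $U^0(0)=\alpha I$. Set $t_0=0$, $t_j=\ell/(\lambda a_j)$ for $1\le j<q$, and $t_\star=\ell/(\lambda b)$. Then $t_{j-1}\le t_j/b$ and $t_\star\ge bt_j$.

Consider the entry $(j,j+1)$. It satisfies $\nu^0(t)\le\min\{a_jt,\ \ell/\lambda+O(1)\}$. Since $\varphi(\nu^0(t))\le\alpha^2e^{2\lambda a_jt}$, it also satisfies $\nu^0(t_j)\ge\ell/\lambda-1/(2\lambda a_j)$. So $s^0=\varphi(\nu^0)$ is at least $\frac12$ at time $t_j$. From $\dot s^0\ge2\lambda s^0(a_j-s^0)$ we get $0\le a_j-s^0(t_\star)\lesssim e^{-2\lambda a_j(t_\star-t_j)}\le\alpha^2$.

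The upper bounds give $\int_0^{t_\star}\|z^0\|\le(q-1)\ell/\lambda+t_\star+O(1)$, and so
\[
\alpha\exp\int_0^{t_\star}\|z^0\|\lesssim\chi:=\alpha^{\theta-1/b}.
\]
Deleting entries of the nonnegative matrix $z^0$ can only decrease the entries of $U^0$. Keep only the entries $(j,j+1)$ and $(j+1,j)$ during $[t_{j-1},t_j]$, and none after $t_{q-1}$. This gives
\[
U^0_{q1}(t_\star)\ge\alpha\prod_{j<q}\sinh\big(\nu^0_{j,j+1}(t_j)-\nu^0_{j,j+1}(t_{j-1})\big)\gtrsim\alpha\,e^{(q-1)(1-1/b)\ell/\lambda}\ge\alpha^{\theta+1/b}.
\]

We now compare with the true flow. Since $\varphi$ is increasing, entrywise
\[
\tfrac{d}{dt}|\nu-\nu^0|\le|M|-|\varphi(\nu)-\varphi(\nu^0)| .
\]
Hence both $\|\nu-\nu^0\|_\infty$ and $I(t):=\int_0^t\|z-z^0\|$ are $O(\int_0^t\|M\|)$. On $[0,t_\star]$, Gronwall's inequality gives $\|U\|\lesssim\chi e^{I}$ and $\|U-U^0\|\lesssim\chi(e^I-1)$. By continuity, $I(t_\star)\lesssim\ell\chi^2$ for small $\alpha$. It follows that $\|U-U^0\|\lesssim\ell\chi^3=o(\alpha^{\theta+1/b})$ and $\|\nu-\nu^0\|_\infty\lesssim\ell\chi^2$.

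At time $t_\star$ the chain entries therefore have $|e_{ij}|\lesssim\ell\chi^2$, and hence $\Phi_{ij}\lesssim\ell\chi^2$ by the computation in Lemma~\ref{lem:scalar}(d). The clean entries have $\Phi_{ij}\lesssim\alpha^2$. In summary,
\begin{equation}\label{eq:pumped}
\alpha^{2\theta+2/b}\lesssim M_{qq}(t_\star)\lesssim\chi^2,\qquad\Psi(t_\star)\lesssim\ell\chi^2 .
\end{equation}

\emph{Step 2: $U$ fits the last outlier first.} Let $t_\dagger=(1/\lambda-1/b)\ell$ and $\sigma=\alpha^{1/b}$. Put $\xi=\sum_{i<q}z_{iq}M_{iq}$. Since $M\succeq0$, we have $|\xi|\le\sqrt{M_{qq}\Psi}\,\|z'\|_F$. The function $\pi=1/M_{qq}$ satisfies
\[
\dot\pi=2-2\pi+2\pi\,(s_{qq}-\xi/M_{qq}).
\]
Consider $t\in[t_\star,t_\dagger]$ for as long as $M_{qq}(t_\star)/2\le M_{qq}\le2$. Then $|\nu_{qq}|\le t$, and so $|s_{qq}|\le\alpha^{2\lambda/b}$. By \eqref{eq:Psi}, \eqref{eq:pumped} and the Cauchy--Schwarz inequality,
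\[
\int_{t_\star}^t\frac{|\xi|}{M_{qq}}\lesssim\frac{\sqrt\ell\,\Psi(t_\star)}{\alpha^{\theta+1/b}}\lesssim\ell^{3/2}\alpha^{\theta-3/b}.
\]
Thus $|s_{qq}-\xi/M_{qq}|$ has integral $O(\sigma)$. Variation of constants gives
\[
\pi(t)=(1+O(\sigma))\Big(1+(\pi(t_\star)-1)e^{-2(t-t_\star)}\Big).
\]
So $M_{qq}$ stays in the stated range up to time $t_\dagger$. Since $\pi(t_\star)e^{-2(t_\dagger-t_\star)}\lesssim\alpha^{2(1/\lambda-\theta)-6/b}\le\sigma$, we obtain $M_{qq}(t_\dagger)=1+O(\sigma)$ and $z_{qq}(t_\dagger)=O(\sigma)$. For $i<q$, both $|M_{ij}|$ and $|e_{ij}|$ are $O(\sqrt\Psi)=O(\sigma)$. Hence $f(t_\dagger)\lesssim\sigma^2$.

\emph{Step 3: the error is never corrected.} Consider the maximal interval starting at $t_\dagger$ on which $M_{qq}\ge\frac12$. The identity $z_{qq}M_{qq}=(\dot UU^\top)_{qq}-\xi$ gives $|z_{qq}|\lesssim\|\dot U\|_F+\|z'\|_F$ there. By \eqref{eq:flowPL} and \eqref{eq:Psi}, $f\lesssim-\dot f-\dot\Psi$, so $\int f\lesssim\sigma^2$ over this interval. Integration by parts gives
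\[
\int(1+t-t_\dagger)\|\dot U\|_F^2\,dt\le f(t_\dagger)+\int f\lesssim\sigma^2 .
\]
By the Cauchy--Schwarz inequality, $U$ moves by $O(\sigma\sqrt\ell)$ during the first $\alpha^{-3}$ time units of the interval. By \eqref{eq:flowPL}, it moves by $O(\alpha^{-1}e^{-4\lambda/\alpha})$ after time $t_\dagger+\alpha^{-3}$. So the interval is unbounded, and $M_{qq}(\infty)=1+o(1)$. Since $X_{qq}=0$ and $\|X\|=1$, this proves the claim for the flow.

\paragraph{Gradient descent.} Fix a small $\alpha$. Choose a time at which the flow on the full $n\times n$ problem has $M_{qq}\ge0.9$ and $\|z\|_F\le\alpha/100$. The iteration \eqref{eq:gd} is the Euler scheme for this flow, so it converges to the flow on bounded time intervals as $\eta\to0$. For all small $\eta$, some iterate therefore has $M_{qq}\ge0.8$, $\|z\|_F\le\alpha/50$ and $g_{ij}h_{ij}\ge\alpha^2/2$ for all $i,j$. Lemma~\ref{lem:final}(b) applies there with $\vartheta\le1/50$. The iterates converge to a zero of $f$ with $M_{qq}\ge\frac12$. \qed

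\section{Restricted Isometry Property}\label{app:rip}

\begin{lem}\label{lem:rip}
Let $\oA$ satisfy $\mathrm{RIP}(2r+1,2k,\delta)$ with $\delta<1$. Then $\|\oA\|\le\sqrt{2n}$. If $Z\in S^n$ has rank at most $2r$, $v$ is $2k$-sparse and $|J|\le2k$, then
\[
\big\|\oA^*(\oA(Z)+v)-Z\big\|\le\delta\big(\|Z\|_F^2+\|v\|_2^2\big)^{1/2},\qquad\|\oA(Z)_J\|_2\le\delta\|Z\|_F .
\]
\end{lem}
\begin{proof}
The first claim follows by applying the RIP to each rank-one term of an eigendecomposition. For the others, consider pairs $(Z,v)$ and $(Z',v')$ of unit norm whose sum and difference are covered by the RIP. Polarization gives
\[
\big|\langle\oA(Z)+v,\oA(Z')+v'\rangle-\langle Z,Z'\rangle-\langle v,v'\rangle\big|\le\delta .
\]
For the spectral bound, take $(Z',v')=(uu^\top,0)$ with $u$ a unit vector. For the last bound, take $v=0$, $Z'=0$ and $v'$ supported on $J$.
\end{proof}

\begin{lem}\label{lem:gauss}
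Let $\oA(Z)_i=\langle G_i,Z\rangle/\sqrt m$, where the $G_i$ are independent matrices with i.i.d.\ standard Gaussian entries, and let $0<\delta<1$. If $m\gtrsim\delta^{-2}(nr+k\ln(em/k))$, then $\oA$ satisfies $\mathrm{RIP}(2r+1,2k,\delta)$ with probability at least $1-4e^{-n}$.
\end{lem}
\begin{proof}
Let $G$ be a standard Gaussian matrix with $m$ rows. Let $S$ and $S'$ be symmetric subsets of the unit spheres of its domain and of $\R^m$, with Gaussian widths $w$ and $w'$. By the matrix deviation inequality and Chevet's inequality \cite[Sections~9.1 and~8.7]{vershynin}, with probability at least $1-4e^{-n}$,
\[
\sup_{x\in S}\big|\|Gx\|_2-\sqrt m\big|\lesssim w+\sqrt n,\qquad\sup_{x\in S,\,v\in S'}|\langle Gx,v\rangle|\lesssim w+w'+\sqrt n .
\]
Unit matrices of rank at most $2r+1$ have $w\lesssim\sqrt{nr}$, and $2k$-sparse unit vectors have $w'\lesssim\sqrt{k\ln(em/k)}$. The claim follows from $\|\oA(Z)+v\|_2^2=\|\oA(Z)\|_2^2+2\langle\oA(Z),v\rangle+\|v\|_2^2$.
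\end{proof}

\end{document}
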